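# Sharp Stability of GNN Embeddings under Graph Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) that embeds a relational database should return nearly the same embeddings after a small part of the data is updated. The main theorem of *Stable GNN Embeddings for Relational Data* bounds the change through the operator norm of the perturbation. On a normalized graph, deleting one tuple can already make this norm of order one. We extend the theorem from the operator norm to the weaker $L^p\to L^2$ norms, $2\le p\le\infty$, and determine the optimal cost per layer:
$$\kappa_\tau=\sup_{u>0}\sqrt{1+\frac{\sinh^2(\tau u)}{\cosh^2u}},\qquad \tau=1-\frac2p .$$
The case $p=2$ contains the original theorem. The other cases give bounds in terms of the fraction $\varepsilon$ of edited edges, independent of graph size, node degrees and network width. For spectrally normalized networks with bounded inputs, we find the exact worst-case exponent. We also prove that the worst-case change tends to zero if and only if the depth is $o(\log^2(1/\varepsilon))$.

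## 1 Introduction and Motivation

Relational databases change constantly, but a typical update touches only a small part of the data. When tuples are embedded by running a GNN on a graph built from the database, one would like the drift of the embeddings to reflect how small that part is.

The paper *Stable GNN Embeddings for Relational Data*, cited below as SGE, proves a global stability theorem for GNNs with order-one filters. It measures an update by $\|S-\hat S\|_{op}$, where $S$ and $\hat S$ represent the two graphs. This quantity records the strongest local effect of the update. It need not decrease when the same update is made in a larger database.

Norms that also record the extent of the update raise a difficulty. A network that never increases the energy of a signal can still gather that energy, layer after layer, around the edited edges. We determine exactly how fast this can happen.

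Our **first contribution** is a version of the theorem of SGE for every $p\in[2,\infty]$, with an extra factor $\kappa_\tau$ per layer (Theorem 2). A single layer can increase the $L^p$ norm by the factor $2^{\tau/2}=1+\Theta(\tau)$, whereas $\kappa_\tau=1+O(\tau^2)$. The result therefore cannot be reached by multiplying single-layer $L^p$ bounds.

Our **second contribution** is optimality (Theorem 3). The constant $\kappa_\tau$ cannot be lowered for any $p>2$. Moreover, stability under edits of an $\varepsilon$ fraction of the edges lasts exactly up to depth $o(\log^2(1/\varepsilon))$. Layer-by-layer estimates stop at depth $\log_2(1/\varepsilon)$.

## 2 Related Work

**Stability in operator norm** Gama et al. (2020) give first-order bounds for small perturbations, and SGE gives a global bound. Kenlay et al. (2021) estimate the operator norm of an edit from the degrees of the nodes involved. Koke (2023) treats general filters in operator or Frobenius norm. Gany et al. (2026) prove bounds for GINs and GATs, and examine when these improve on the trivial bound. These estimates need not become small when only the edited fraction is small.

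**Stability in weaker distances** GNNs are continuous in the cut distance (Levie, 2023), in metrics derived from color refinement (Böker et al., 2023), and in an action metric that covers sparse graphs (Amran et al., 2026). These results allow more general architectures than ours, with constants accumulated one layer at a time. Keriven et al. (2020) bound each layer by summing the norms of its coefficient matrices. Gao et al. (2021) study random edge losses, while our edits are arbitrary. We know of no earlier determination of the rate $\kappa_\tau$ or of the depth threshold.

**Tools from analysis** Reducing $L^p$ inequalities for symmetric Markov operators to two-point inequalities is an established method (Haase, 2015; Carbonaro & Dragičević, 2017). Lifting a reversible walk to its directed edges is also familiar (Szegedy, 2004). We combine these ideas into a norm on edges that can be iterated through non-linearities. The number $(\kappa_\tau^2-1)^{1/2}$ appears in work on the numerical index of $\ell_p^2$ (Martín & Merí, 2009). Corollary 2.2 is a non-linear analogue of the bound of Carne (1985) and Varopoulos (1985). Other classical devices are named where they are used.

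## 3 Graph Neural Networks

### 3.1 Preliminaries

We write $X_i$ for the $i$-th row of $X$, $|X_i|$ for its Euclidean norm, and $\|X\|$ for the Frobenius norm.

**Graphs** A graph shift operator (GSO) is a symmetric matrix $S\in\mathbb R^{N\times N}$. For $\Lambda>0$, a *$\Lambda$-weight* for $S$ is a positive probability vector $\pi$ such that
$$\sum_j|S_{ij}|\sqrt{\pi_j}\le\Lambda\sqrt{\pi_i}\quad\text{for all }i.$$
One exists whenever $\Lambda\ge\|(|S_{ij}|)_{ij}\|_{op}$, by the Perron–Frobenius theorem applied to each connected component.

**Norms** Given $\pi$, set
$$\|X\|_p=\Big(\sum_i\pi_i\Big(\frac{|X_i|}{\sqrt{\pi_i}}\Big)^p\Big)^{1/p},\qquad \|X\|_\infty=\max_i\frac{|X_i|}{\sqrt{\pi_i}},\qquad \|E\|_{p\to2}=\sup_{X\ne0}\frac{\|EX\|}{\|X\|_p}.$$
The supremum allows any number of columns. We have $\|X\|_2=\|X\|$ and $\|E\|_{2\to2}=\|E\|_{op}$, and $\|E\|_{p\to2}$ is nonincreasing in $p$.

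**Edits** Let $W,\hat W$ be symmetric nonnegative adjacency matrices on the same nodes, where $W$ has no isolated node. Their *edit fraction* is
$$\sum_{i,j}|W_{ij}-\hat W_{ij}|\Big/\sum_{i,j}W_{ij}.$$
Whenever we speak of edits, $S=D^{-1/2}WD^{-1/2}$ and $\hat S=\hat D^{-1/2}\hat W\hat D^{-1/2}$ are the normalized adjacency matrices, with zero rows at isolated nodes. We then take $\Lambda=1$ and $\pi$ proportional to the degrees of $W$.

### 3.2 Signal Processing GNNs (SPGNNs)

**Construction** An order-one SPGNN starts from $X^{(0)}=x\in\mathbb R^N$ and computes
$$X^{(l)}=\sigma\big(T_lX^{(l-1)}\big),\qquad T_lX=XH_{l,0}+SXH_{l,1},\qquad \Phi(S,x)=X^{(L)}.$$
The matrices $H_{l,0},H_{l,1}$ have size $F_{l-1}\times F_l$, with $F_0=F_L=1$. The non-linearity $\sigma$ is pointwise and 1-Lipschitz, and $\sigma(0)=0$. The *filters* are the entries of $H_l(\lambda)=H_{l,0}+\lambda H_{l,1}$. A hat marks an object computed from $\hat S$.

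**Constants** We use
$$a_l=\|H_{l,1}\|_{op},\qquad h_l=\max_{|\lambda|\le\Lambda}\|H_l(\lambda)\|_{op},\qquad B=\sum_{l=1}^La_l\prod_{j\ne l}h_j .$$
By convexity, the maximum defining $h_l$ is attained at $\pm\Lambda$. For $\Lambda=1$, we call $\Phi$ *spectrally normalized* if every $h_l\le1$. In that case $a_l\le1$ and $B\le L$.

## 4 Stability of SPGNNs

We recall the theorem of SGE, state our extension, draw its consequences for node embeddings, and then show that it is optimal.

### 4.1 Existing Results

**Theorem 1** (Theorem 2 of SGE). Let $\Phi$ be an order-one SPGNN with at most $F$ features per layer. Let $A$ be the largest absolute slope of a filter, and let $\|H\|_\infty$ be the largest absolute value of a filter at an eigenvalue of $S$ or $\hat S$. Then
$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le LA(F\|H\|_\infty)^{L-1}\|S-\hat S\|_{op}\|x\|.$$

In terms of these parameters, the constant is best possible. To see this, take $N=1$, $\sigma$ the identity, every filter equal to $\lambda$, $S=1$ and $\hat S\uparrow1$. An improvement therefore has to use finer information.

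### 4.2 A Sharp Bound for Every $p$

For $\tau\in[0,1]$, define
$$\kappa_\tau=\sup_{u>0}\Big(1+\frac{\sinh^2(\tau u)}{\cosh^2u}\Big)^{1/2}.$$
For example, $\kappa_0=1$, $\kappa_{1/2}=\sqrt{9/8}$ and $\kappa_1=\sqrt2$. Since $\sinh(\tau u)\le\tau\sinh u$, we have $\kappa_\tau\le\sqrt{1+\tau^2}$.

**Theorem 2.** Let $\Phi$ be an order-one SPGNN with $L$ layers. Let $S,\hat S$ be symmetric, let $\pi$ be a $\Lambda$-weight for $S$, and assume $\|\hat S\|_{op}\le\Lambda$. For every $p\in[2,\infty]$ and every $x$, with $\tau=1-2/p$,
$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le 2^{\tau/2}\,\kappa_\tau^{L-1}\,B\,\|S-\hat S\|_{p\to2}\,\|x\|_p. \tag{1}$$
When $p=2$, the maximum defining $h_l$ may be restricted to the eigenvalues of $S$ and $\hat S$.

Appendix A.1 contains the proof.

**Remark 1** The case $p=2$ implies Theorem 1. Indeed, $a_l\le\sqrt{F_{l-1}F_l}\,A$, and the restricted maximum is at most $\sqrt{F_{l-1}F_l}\,\|H\|_\infty$. Hence $B\le LA(F\|H\|_\infty)^{L-1}$. This case is routine, and the new content lies in $p>2$.

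**Remark 2** Suppose that $S$ is the adjacency matrix, normalized or not, of a bipartite graph, and that $\hat S$ results from deleting edges. We can take $\Lambda=\|S\|_{op}$, and both $\pm\Lambda$ are eigenvalues of $S$. Then $B$ is at most the constant of Theorem 1 for every $p$. For other graphs, $[-\Lambda,\Lambda]$ can be wider than the interval spanned by the spectrum.

**Remark 3** One layer can multiply $\|X\|_p$ by $2^{\tau/2}h_l$. This happens on a single edge, with $H_l(\lambda)=\operatorname{diag}(1,\lambda)$ and $X=I_2$. Multiplying worst-case single-layer bounds therefore gives at best the base $2^{\tau/2}$. Our base is strictly smaller for $2<p<\infty$. At $p=4$, it is about $1.06$ against $1.19$.

### 4.3 Node Embedding Stability

The first corollary bounds the total drift of the node embeddings by the edit fraction. The edit may change degrees and isolate nodes.

**Corollary 2.1.** If the edit fraction is at most $\varepsilon\in(0,1)$, then for every $p\in[2,\infty]$,
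$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le4B\,\kappa_\tau^{L-1}\,\varepsilon^{\tau/2}\,\|x\|_p. \tag{2}$$
In particular, if $L\ge\frac12\log(1/\varepsilon)$, then
$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le4B\exp\Big(-\frac{\log^2(1/\varepsilon)}{8L}\Big)\|x\|_\infty.$$

With the base of Remark 3, the factor in (2) would be of order $(2^L\varepsilon)^{\tau/2}$, which gives nothing once $L\ge\log_2(1/\varepsilon)$.

The second corollary concerns nodes far from the update.

**Corollary 2.2.** In Theorem 2, assume that $\hat S$ also has a $\Lambda$-weight. For $k\ge1$, let $V_k$ be the set of nodes at distance at least $k$, in the graph of $\hat S$, from every node whose rows in $S$ and $\hat S$ differ. If $M$ is the right side of (1), then
$$\Big(\sum_{i\in V_k}|\Phi(S,x)_i-\Phi(\hat S,x)_i|^2\Big)^{1/2}\le e^{-(k-1)^2/(2L)}M.$$

The corresponding factor in Corollary 2.2 of SGE is $(1-k/L)^+$, which becomes small only when $k$ is close to $L$. Ours is small as soon as $k\gg\sqrt L$. Both corollaries are proved in Appendix A.2.

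### 4.4 Optimality

Let $\omega(L,\varepsilon)$ be the supremum of $\|\Phi(S,x)-\Phi(\hat S,x)\|$ over all pairs of weighted graphs with edit fraction at most $\varepsilon$, all spectrally normalized $L$-layer SPGNNs, and all $x$ with $\|x\|_\infty\le1$. Trivially, $\omega\le2$.

**Theorem 3.**

(i) For every $r>0$,
$$\lim_{L\to\infty}\frac1L\log\omega(L,e^{-rL})=\inf_{0\le\tau\le1}\Big(\log\kappa_\tau-\frac{r\tau}2\Big).$$

(ii) For every $p\in(2,\infty]$, inequality (1) becomes false if $\kappa_\tau$ is replaced by a smaller number, even if a factor $e^{o(L)}$ is allowed.

(iii) There is a universal constant $C$ such that $\omega(L,\varepsilon)\le C\sqrt L/\log(1/\varepsilon)$ for all $L$ and all $\varepsilon\in(0,1)$. Moreover, if $\varepsilon_n\to0$, then
$$\omega(L_n,\varepsilon_n)\to0\iff L_n=o\big(\log^2(1/\varepsilon_n)\big).$$

Appendices A.3 and A.4 contain the proof. The lower bounds use two features, the identity as $\sigma$, and the deletion of one edge from a weighted path.

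## 5 Application: Stability of Embeddings for Relational Databases

**The graph** The 5-DB construction of SGE has a node for each relation, tuple, attribute, value and cell, where a cell is a tuple–attribute pair. Each tuple is joined to its relation. Each cell is joined to its tuple, to its attribute and, unless it is null, to its value. We assume that every relation has at least one tuple and one attribute.

This graph is bipartite, with relations and cells on one side, so Remark 2 applies. With $n_t$ tuples and $n_c$ cells, it has $N\ge n_t+n_c$ nodes and between $2n_c$ and $n_t+3n_c$ edges. Its average degree is thus at most 6, and $\pi_i\ge1/(6N)$.

**Perturbations** The row of $S$ for a tuple with $m$ attributes has norm at least $\sqrt{m/(3m+3)}$. Deleting that one tuple gives $\|S-\hat S\|_{op}\ge1/\sqrt6$, however large the database is.

Now delete any set of tuples containing at most a fraction $\delta<1/2$ of the cells, or set at most that fraction of the cells to null. At most $4\delta n_c$ edges disappear, so the edit fraction is at most $2\delta$. If $|x_i|\le1$ for all $i$, then $\|x\|_p\le\sqrt{6N}$. Corollary 2.1 bounds the root mean square drift of a node:
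$$\Big(\frac1N\sum_i|\Phi(S,x)_i-\Phi(\hat S,x)_i|^2\Big)^{1/2}\le10B\inf_{0\le\tau\le1}\kappa_\tau^{L-1}(2\delta)^{\tau/2}.$$
This tends to zero with $\delta$, uniformly over all schemas and database sizes.

## 6 Conclusion

The theorem of SGE is the case $p=2$ of a family of stability bounds with optimal growth rate $\kappa_\tau$. Because $\log\kappa_\tau$ is quadratic near zero, spectrally normalized networks tolerate edits up to the square of the depth that layer-by-layer estimates certify. Optimality is meant over all weighted graphs and all admissible non-linearities. Better bounds may hold for a particular network, activation or database encoding.

## A Stability

### A.1 Proof of Theorem 2

Let $P_{ij}=\Lambda^{-1}|S_{ij}|\sqrt{\pi_j/\pi_i}$ for $j\ne i$, and choose $P_{ii}$ so that each row sums to 1. The definition of a $\Lambda$-weight gives $P_{ii}\ge|S_{ii}|/\Lambda$. The matrix $c_{ij}=\pi_iP_{ij}$ is symmetric. So is
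$$\lambda_{ij}=S_{ij}\sqrt{\pi_i\pi_j}/c_{ij}\in[-\Lambda,\Lambda],$$
which we set to zero when $c_{ij}=0$. We write $\mathbb E_if=\sum_jP_{ij}f_{ij}$.

The first lemma splits a layer into an operation on each edge followed by an average at each node.

**Lemma 4.** Let $U_i=X_i/\sqrt{\pi_i}$ and $f_{ij}=U_iH_{l,0}+\lambda_{ij}U_jH_{l,1}$. Then $(T_lX)_i=\sqrt{\pi_i}\,\mathbb E_if$, and
$$|f_{ij}|^2+|f_{ji}|^2\le h_l^2\big(|U_i|^2+|U_j|^2\big).$$

*Proof.* The identity follows from $P_{ij}\lambda_{ij}=S_{ij}\sqrt{\pi_j/\pi_i}$. For the inequality, apply the parallelogram law to $f_{ij}\pm f_{ji}=(U_i\pm U_j)H_l(\pm\lambda_{ij})$. ∎

For a nonnegative vector $v$, define
$$[v]_p=\Big(\sum_{i,j}c_{ij}\Big(\frac{v_i^2+v_j^2}2\Big)^{p/2}\Big)^{1/p}.$$
This quantity is nondecreasing in each $v_i$. It satisfies a reverse Hölder inequality, which is the source of $\kappa_\tau$.

**Lemma 5.** If $2<p<\infty$ and $1/p+1/q=1$, then $[v]_p\,[v^{p-1}]_q\le\kappa_\tau\sum_i\pi_iv_i^p$.

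*Proof.* Put $\alpha=2/p=1-\tau$ and $\beta=2/q=1+\tau$. For $m\in[0,\frac12]$ and $n=1-m$, let
$$\xi(m)=(m^\alpha+n^\alpha)^{1/\alpha},\qquad\eta(m)=(m^\beta+n^\beta)^{1/\beta}.$$

We first show that $\eta$ is a concave function of $\xi$. On $(0,\frac12)$,
$$\xi'=\xi^\tau(m^{-\tau}-n^{-\tau})>0,\qquad\eta'=\eta^{-\tau}(m^\tau-n^\tau),\qquad\frac{\eta'}{\xi'}=-\Big(\frac{\xi\eta}{mn}\Big)^{-\tau}.$$
Writing $n/m=e^{2u}$, we have
$$\frac{\xi\eta}{mn}=(2\cosh\alpha u)^{1/\alpha}(2\cosh\beta u)^{1/\beta}.$$
This decreases as $m$ increases. Hence $\eta'/\xi'$ decreases, which proves concavity.

By homogeneity, assume $\sum_i\pi_iv_i^p=1$. Then $\nu_{ij}=c_{ij}(v_i^p+v_j^p)/2$ is a probability measure on pairs. On its support, set $m_{ij}=\min(v_i^p,v_j^p)/(v_i^p+v_j^p)$. Since $(p-1)q=p$,
$$[v]_p^p=2^{1-p/2}\,\mathbb E_\nu\,\xi(m_{ij}),\qquad[v^{p-1}]_q^q=2^{1-q/2}\,\mathbb E_\nu\,\eta(m_{ij}).$$
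Choose $m\in[0,\frac12]$ with $\xi(m)=\mathbb E_\nu\xi(m_{ij})$. Jensen's inequality gives $\mathbb E_\nu\eta(m_{ij})\le\eta(m)$. The powers of 2 cancel in the product, so
$$\big([v]_p[v^{p-1}]_q\big)^2\le(m^\alpha+n^\alpha)(m^\beta+n^\beta).$$
The right side is 1 if $m=0$. Otherwise it equals
$$\frac{\cosh(\alpha u)\cosh(\beta u)}{\cosh^2u}=1+\frac{\sinh^2(\tau u)}{\cosh^2u}\le\kappa_\tau^2.\qquad∎$$

**Lemma 6.** For $2\le p\le\infty$, we have $\|X^{(l)}\|_p\le2^{\tau/2}\kappa_\tau^l\,h_1\cdots h_l\,\|x\|_p$.

*Proof.* For $p=2$, diagonalizing $S$ gives
$$\|T_lX\|\le\max_{\lambda\in\operatorname{spec}S}\|H_l(\lambda)\|_{op}\,\|X\|, \tag{3}$$
and $\sigma$ does not increase the norm of any row.

Let $2<p<\infty$. Apply Lemma 4 to $X=X^{(l-1)}$, and put $w_i=|U_i|$ and $v_i=|\mathbb E_if|$. We use the symmetry of $c$, then Cauchy–Schwarz with Lemma 4, and then Hölder's inequality:
$$\begin{aligned}\sum_i\pi_iv_i^p&\le\sum_{i,j}c_{ij}\frac{v_i^{p-1}|f_{ij}|+v_j^{p-1}|f_{ji}|}2\\&\le h_l\sum_{i,j}c_{ij}\Big(\frac{v_i^{2p-2}+v_j^{2p-2}}2\Big)^{1/2}\Big(\frac{w_i^2+w_j^2}2\Big)^{1/2}\le h_l\,[v^{p-1}]_q\,[w]_p.\end{aligned}$$
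Lemma 5 now yields $[v]_p\le\kappa_\tau h_l[w]_p$. Since $|X_i^{(l)}|/\sqrt{\pi_i}\le v_i$, this inequality can be iterated over the layers.

We convert between norms only at the two ends. The inequalities
$$2^{-p/2}(w_i^p+w_j^p)\le\Big(\frac{w_i^2+w_j^2}2\Big)^{p/2}\le\frac{w_i^p+w_j^p}2$$
give $[w]_p\le\|X\|_p\le2^{\tau/2}[w]_p$ for any $X$ with $w_i=|X_i|/\sqrt{\pi_i}$. This proves the claim for finite $p$. For $p=\infty$, let $p\to\infty$ and use $\kappa_\tau\le\kappa_1$. ∎

*Proof of Theorem 2.* Write $E=S-\hat S$ and $\Delta^{(l)}=X^{(l)}-\hat X^{(l)}$. Because $\sigma$ is 1-Lipschitz,
$$|\Delta^{(l)}_i|\le|(\hat T_l\Delta^{(l-1)})_i|+a_l|(EX^{(l-1)})_i|. \tag{4}$$
By (3) for $\hat S$,
$$\|\Delta^{(l)}\|\le h_l\|\Delta^{(l-1)}\|+a_l\|E\|_{p\to2}\|X^{(l-1)}\|_p.$$
Unrolling from $\Delta^{(0)}=0$ and applying Lemma 6 gives (1). For $p=2$ only (3) is used, so only eigenvalues enter. ∎

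### A.2 Proofs of the Corollaries

For an edit, scale $W$ and $\hat W$ by a common factor so that $\sum_{i,j}W_{ij}=1$. Then $\pi_i=\sum_jW_{ij}$ and $P_{ij}=W_{ij}/\pi_i$. Define
$$\hat\pi_i=\sum_j\hat W_{ij},\qquad t_i=\min\Big(1,\ \frac1{\pi_i}\sum_j|W_{ij}-\hat W_{ij}|\Big),\qquad b=\frac{t+Pt}2.$$
We have $0\le b_i\le1$, and $\sum_i\pi_ib_i=\sum_i\pi_it_i\le\varepsilon$.

**Lemma 7.** For every $X$, $\|EX\|^2\le8\sum_ib_i|X_i|^2$.

*Proof.* Let $\rho_{ij}=\sqrt{W_{ij}/\pi_i}$ and $\hat\rho_{ij}=\sqrt{\hat W_{ij}/\hat\pi_i}$, with $\hat\rho_{ij}=0$ if $\hat\pi_i=0$. Then
$$\sum_j(\rho_{ij}-\hat\rho_{ij})^2\le\sum_j|\rho_{ij}^2-\hat\rho_{ij}^2|\le\min\Big(2,\ \frac{\sum_j|W_{ij}-\hat W_{ij}|+|\pi_i-\hat\pi_i|}{\pi_i}\Big)\le2t_i.$$
Since $E_{ij}=(\rho_{ij}-\hat\rho_{ij})\rho_{ji}+\hat\rho_{ij}(\rho_{ji}-\hat\rho_{ji})$, Cauchy–Schwarz gives
$$|(EX)_i|^2\le4t_i\sum_jP_{ji}|X_j|^2+2\sum_j(\rho_{ji}-\hat\rho_{ji})^2|X_j|^2.$$
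Summing over $i$ proves the lemma. ∎

*Proof of Corollary 2.1.* Lemma 7 and Hölder's inequality give $\|EX\|^2\le8\varepsilon^\tau\|X\|_p^2$. As $2^{\tau/2}\sqrt8\le4$, inequality (2) follows from (1). For the last claim, use $\kappa_\tau\le e^{\tau^2/2}$ and $\|x\|_p\le\|x\|_\infty$, and take $\tau=\log(1/\varepsilon)/(2L)$. ∎

For a symmetric array $\chi$, define $\mathcal N_\chi(X)^2=\sum_{i,j}P_{ij}\chi_{ij}^2|X_i|^2$. Lemma 4 and symmetry give
$$\mathcal N_\chi(T_lX)^2=\sum_i\pi_i\,\mathbb E_i[\chi^2]\,|\mathbb E_if|^2,\qquad\sum_i\pi_i\,\mathbb E_i[\chi^2|f|^2]\le h_l^2\,\mathcal N_\chi(X)^2. \tag{5}$$

*Proof of Corollary 2.2.* Here $P$ and $\mathcal N_\chi$ are built from $\hat S$ and its weight. Let $d_i$ be the distance from $i$ to the set of modified rows, capped at $k$. For $\theta\ge0$, set $\chi_{ij}^2=e^{\theta(d_i+d_j)}$.

When $P_{ij}>0$, the number $y_{ij}=e^{\theta(d_j-d_i)}$ satisfies $y_{ij}+y_{ij}^{-1}\le2\cosh\theta$. Hence $\mathbb E_i[\chi^2]\,\mathbb E_i[\chi^{-2}]\le\cosh^2\theta$, which is Kantorovich's inequality. Combining $|\mathbb E_if|^2\le\mathbb E_i[\chi^{-2}]\,\mathbb E_i[\chi^2|f|^2]$ with (5), we obtain
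$$\mathcal N_\chi(\hat T_lX)\le h_l\cosh\theta\;\mathcal N_\chi(X).$$

The matrix $EX$ vanishes on rows with $d_i>0$, so $\mathcal N_\chi(EX)\le e^{\theta/2}\|EX\|$. Unrolling (4) and using Lemma 6 for $S$ gives $\mathcal N_\chi(\Delta^{(L)})\le e^{\theta/2}(\cosh\theta)^LM$. For $i\in V_k$ we have $\mathbb E_i[\chi^2]\ge e^{\theta(2k-1)}$. The quantity to be bounded is therefore at most $e^{-\theta(k-1)+L\theta^2/2}M$. Take $\theta=(k-1)/L$. ∎

### A.3 Proof of Theorem 3: Upper Bounds

The upper bound in (i) follows from (2) and $B\le L$. For (iii), the prefactor $L$ must be removed. We use a discrete inequality of Caccioppoli type.

**Lemma 8.** Suppose that $h_l\le1$, that $\chi$ is symmetric, and that there are numbers $g_i$ and $\gamma\ge0$ with $\mathbb E_i(\chi-g_i)^4\le\gamma^2$ for all $i$. Then
$$\mathcal N_\chi(T_lX)^2\le\mathcal N_\chi(X)^2+5\gamma\|X\|^2.$$

*Proof.* Fix $i$, and put $\bar f=\mathbb E_if$, $v=f-\bar f$ and $\zeta=\chi-g_i$. We have $\chi^2=g_i^2+2\chi\zeta-\zeta^2$ and $\mathbb E_iv=0$. Therefore
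$$\begin{aligned}\mathbb E_i[\chi^2]\,|\bar f|^2-\mathbb E_i[\chi^2|f|^2]&=\mathbb E_i\big[-4\chi\zeta\langle\bar f,v\rangle-\chi^2|v|^2\big]+2\,\mathbb E_i\big[\zeta^2\langle\bar f,v\rangle\big]\\&\le4|\bar f|^2\,\mathbb E_i\zeta^2+2\gamma|\bar f|\,(\mathbb E_i|v|^2)^{1/2}\\&\le5\gamma\,\mathbb E_i|f|^2.\end{aligned}$$
Multiply by $\pi_i$, sum over $i$, and apply (5) both to $\chi$ and to the constant array 1. ∎

Let $\ell=\frac14\log(1/\varepsilon)$. Since $\omega\le2$, we may assume $1\le L\le\ell^2$. In particular $\varepsilon<1/16$.

**Locating the edit** Let $Z=\{i:b_i>\sqrt\varepsilon\}$. Then $\pi(Z)\le\sqrt\varepsilon$ and $\hat\pi(Z)\le\pi(Z)+\varepsilon\le2\sqrt\varepsilon$. Functions on nodes will act as diagonal matrices. By Lemma 7 and the symmetry of $E$,
$$\|\mathbf 1_{Z^c}E\|_{op}=\|E\mathbf 1_{Z^c}\|_{op}\le\sqrt8\,e^{-\ell}. \tag{6}$$

Give $\hat S$ a 1-weight proportional to $\hat\pi$ on its non-isolated nodes. On those nodes, its kernel is $\hat P_{ij}=\hat W_{ij}/\hat\pi_i$. Let
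$$R_{ij}=\frac{W_{ij}+\hat W_{ij}}{\pi_i+\hat\pi_i},$$
a stochastic matrix with invariant measure $\pi+\hat\pi$. If $i\notin Z$, then $t_i\le2\sqrt\varepsilon<1/2$, so $|\hat\pi_i-\pi_i|\le\pi_i/2$. For such $i$, both $P_{ij}$ and $\hat P_{ij}$ are at most $3R_{ij}$.

**A slowly varying cutoff** Following the iteration of Rubio de Francia, set
$$m=e^\ell\sum_{n\ge0}2^{-n}R^n\mathbf 1_Z.$$
Then $Rm\le2m$ and $\sum_i\pi_im_i\le2e^\ell(\pi+\hat\pi)(Z)\le6e^{-\ell}$. Define $g_i\in[0,1]$ by
$$e^{\ell g_i}=\min\big(e^\ell,\max(1,m_i)\big).$$
We have $g=1$ on $Z$, and $\pi(\{g>0\})\le6e^{-\ell}$ by Markov's inequality.

Let $\chi_{ij}=\max(g_i,g_j)$. If $g_i=1$, then $\chi_{ij}=g_i$ for all $j$. Otherwise $i\notin Z$, and
$$e^{\ell(\chi_{ij}-g_i)}\le1+\frac{m_j}{\max(1,m_i)}.$$
The right side has mean at most 7 under row $i$ of either $P$ or $\hat P$. Since $y^4\le5e^y$ for $y\ge0$, Lemma 8 applies with $\gamma=6/\ell^2$. It applies to both $\chi$ and $1-\chi$, on both graphs. For either kernel, the triangle inequality also gives
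$$\|gX\|\le\mathcal N_\chi(X)\le\|gX\|+\sqrt\gamma\,\|X\|,$$
$$\|(1-g)X\|-\sqrt\gamma\,\|X\|\le\mathcal N_{1-\chi}(X)\le\|\mathbf 1_{Z^c}X\|.$$

**Near the edit** All $X^{(l)}$ and $\hat X^{(l)}$ have norm at most 1. Also $\|gx\|^2\le6e^{-\ell}$, because $x_i^2\le\pi_i$. The non-linearity does not increase $\mathcal N_\chi$. Iterating Lemma 8 on each graph gives
$$\max\big(\|gX^{(L)}\|,\|g\hat X^{(L)}\|\big)\le\sqrt6\,e^{-\ell/2}+\sqrt\gamma+\sqrt{5\gamma L}.$$

**Away from the edit** Let $n_l=\mathcal N_{1-\chi}(\Delta^{(l)})$, computed with $\hat P$. From (4), (6), Lemma 8 and $\|\Delta^{(l-1)}\|\le2$,
$$n_l\le\sqrt{n_{l-1}^2+20\gamma}+\sqrt8\,e^{-\ell}.$$
By induction, $n_L\le\sqrt{20\gamma L}+\sqrt8\,Le^{-\ell}$. Finally,
$$\|\Delta^{(L)}\|\le n_L+2\sqrt\gamma+\|gX^{(L)}\|+\|g\hat X^{(L)}\|.$$
Since $L\le\ell^2$, every term is $O(\sqrt L/\ell)$. This proves the inequality in (iii), and with it the sufficiency of $L_n=o(\log^2(1/\varepsilon_n))$. ∎

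### A.4 Proof of Theorem 3: Lower Bounds

Fix $u>0$, $\tau\in(0,1)$ and an integer $k\ge1$. Write $\mu_s=\sinh(su)/\cosh u$, and let $\varphi=\arctan\mu_\tau$.

**The graphs** Take the path on $\{-n,\dots,n\}$ with $n=L+k+2$. For $0\le j<n$, give the edges $\{j,j+1\}$ and $\{-j,-j-1\}$ the weight $e^{-2uj}$. Then $\pi_1\ge(1-e^{-4u})/4$, and $S_{j,j+1}=1/(2\cosh u)$ for $1\le j\le n-2$. Consequently, on odd signals supported in $|j|\le n-2$,
$$(Sv)_j=\frac{v_{j-1}+v_{j+1}}{2\cosh u}.$$
The second graph is obtained by deleting the edge $\{k,k+1\}$. The edit fraction is at most $e^{-2uk}$.

**The network** Let $x_{\pm1}=\pm\sqrt{\pi_1}$ and $x_j=0$ elsewhere, so that $\|x\|_\infty=1$. Identify two real features with one complex feature, and take $\sigma$ to be the identity. In every layer, use the filter $\cos\varphi+\mathrm i\lambda\sin\varphi$, whose modulus is at most 1 on $[-1,1]$. The first layer receives a real signal, and the last layer keeps either the real or the imaginary part. This network is spectrally normalized.

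On the first graph, the complex output is $\sqrt{\pi_1}\,y$, where
$$\sum_jy_jz^j=(z-z^{-1})\Big(\cos\varphi+\mathrm i\sin\varphi\,\frac{z+z^{-1}}{2\cosh u}\Big)^L.$$
On the second graph, the output vanishes for $j>k$. Keeping the part of $y$ with the larger norm on $j>k$, we get
$$\omega(L,\varepsilon)^2\ge\frac{1-e^{-4u}}8\sum_{j>k}|y_j|^2\qquad\text{whenever }e^{-2uk}\le\varepsilon. \tag{7}$$

**Lemma 9.** Let $G(s)=\sum_j|y_j|^2e^{2suj}$. For $0\le s\le1$,
$$G(s)\le4\cosh^2(u)\,(1+\mu_s^2)^L,\qquad\text{and}\qquad G(\tau)\ge\frac{(1+\mu_\tau^2)^L}{3(1+\mu_\tau\sqrt L)}.$$

*Proof.* Parseval's identity on the circle $z=-\mathrm ie^{su+\mathrm it}$ gives
$$G(s)=\frac2\pi\int_{-\pi}^{\pi}|\cosh(su+\mathrm it)|^2\,|Q_s(t)|^{2L}\,dt,\qquad Q_s(t)=\cos\varphi+\sin\varphi\,\frac{\sinh(su+\mathrm it)}{\cosh u}.$$
For $s\le1$, Cauchy–Schwarz yields
$$\begin{aligned}|Q_s(t)|^2&\le(\cos\varphi+\mu_s\sin\varphi\cos t)^2+\sin^2\varphi\sin^2t\\&\le(1+\mu_s^2)(\cos^2\varphi+\sin^2\varphi\cos^2t)+\sin^2\varphi\sin^2t\le1+\mu_s^2.\end{aligned}$$
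This proves the upper bound.

For the lower bound, put $\mu=\mu_\tau$. Then
$$\operatorname{Re}Q_\tau(t)=\frac{1+\mu^2\cos t}{\sqrt{1+\mu^2}}\ge\sqrt{1+\mu^2}\,\Big(1-\frac{\mu^2t^2}2\Big).$$
Restrict the integral to $|t|\le1/(2+2\mu\sqrt L)$. On this interval, $(1-\mu^2t^2/2)^{2L}\ge1-L\mu^2t^2\ge3/4$ and $|\cosh(\tau u+\mathrm it)|^2\ge\cos^2t\ge3/4$. The claim follows because $9/(8\pi)>1/3$. ∎

**Choice of $u$** For (i) and (ii), choose $u=u_\tau$ to maximize $\mu_\tau$. The derivative of $\log\mu_\tau$ in $u$ is $\tau\coth(\tau u)-\tanh u$, which decreases strictly from $+\infty$ to $\tau-1$. Thus $u_\tau$ is unique and continuous in $\tau$.

With this $u$ fixed, put $\psi(s)=\log(1+\mu_s^2)$ and $r_\tau=\psi'(\tau)$. Then $\psi(\tau)=2\log\kappa_\tau$, and differentiation gives
$$u_\tau(\kappa_\tau^2-1)\le r_\tau\le2\tau u_\tau.$$
For small $\tau$ we have $\tau\coth(2\tau)<\tanh2$, so $u_\tau<2$. Hence $r_\tau\to0$ as $\tau\to0$. As $\tau\to1$, the inequality $\tanh u_\tau\ge\tau$ forces $u_\tau\to\infty$, while $\kappa_\tau\uparrow\sqrt2$. Hence $r_\tau\to\infty$. By continuity, $r_\tau$ takes every positive value.

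*Proof of (i) and (ii).* We use the tilting argument of the Gärtner–Ellis theorem. Fix $0<r<r_\tau$ and $0<\delta<r_\tau-r$, and let $k=\lceil rL/(2u)\rceil$. For a small enough fixed $s>0$, the indices with $\pm(2uj-r_\tau L)>\delta L$ contribute to $G(\tau)$ at most
$$G(\tau\pm s)\,e^{\mp sr_\tau L-s\delta L}\le4\cosh^2(u)\,e^{L(\psi(\tau)-s\delta/2)}.$$
By Lemma 9, this is $o(G(\tau))$. For large $L$, the remaining indices therefore carry at least half of $G(\tau)$, and they all exceed $k$. It follows that
$$\sum_{j>k}|y_j|^2\ge\tfrac12\,G(\tau)\,e^{-\tau(r_\tau+\delta)L}.$$
Apply (7) and Lemma 9, and let $\delta\to0$:
$$\liminf_{L\to\infty}\frac1L\log\omega(L,e^{-rL})\ge\log\kappa_\tau-\frac{\tau r_\tau}2\qquad(0<r<r_\tau). \tag{8}$$
Given $r$, we can choose $\tau$ with $r_\tau>r$ arbitrarily close to $r$. This proves the lower bound in (i).

Suppose that (1) held for some $p\in(2,\infty)$ with a base $\kappa'$ and an extra factor $e^{o(L)}$. The proof of Corollary 2.1 would then bound the left side of (8) by $\log\kappa'-\tau r/2$. Letting $r\uparrow r_\tau$ gives $\kappa'\ge\kappa_\tau$. For $p=\infty$, the bound would be $\log\kappa'-r/2$, which is at most $\log\kappa'-\tau r/2$ for every $\tau<1$. Hence $\kappa'\ge\sup_{\tau<1}\kappa_\tau=\sqrt2$. This proves (ii). ∎

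*Proof of necessity in (iii).* Suppose that $L_n$ is not $o(\log^2(1/\varepsilon_n))$. Take $u=1$ and $k=\lceil\frac12\log(1/\varepsilon_n)\rceil$. Along a subsequence, $L=L_n\to\infty$ and $k\le c\sqrt L$ for some constant $c$. Choose $K>0$ with
$$\frac{e^{K^2/8}}{3+3K}\ge10e^{2cK}+1,$$
and set $\tau=K/\sqrt L$, which is eventually at most $1/2$. For $u=1$ and $0\le s\le1$, we have $s/2\le\mu_s\le s$. Lemma 9 therefore gives
$$G(0)\le10,\qquad G(2\tau)\le10e^{4K^2},\qquad G(\tau)\ge10e^{2cK}+1.$$
As in the Paley–Zygmund inequality, split the sum at $k$ and apply Cauchy–Schwarz:
$$G(\tau)\le e^{2\tau k}G(0)+\Big(G(2\tau)\sum_{j>k}|y_j|^2\Big)^{1/2}.$$
The first term is at most $10e^{2cK}$, so $\sum_{j>k}|y_j|^2\ge e^{-4K^2}/10$. By (7), $\omega(L_n,\varepsilon_n)$ stays bounded away from zero along the subsequence. ∎
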